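# Maximal-volume territory splitting: the exact price of Nash games in multi-disciplinary optimization with quadratic costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a Nash game by territory splitting, each of $m$ disciplines minimizes its own cost over its own subspace of the design space. We determine how efficient such a game can be made for unconstrained, strictly convex quadratic costs, when its rules may use the Hessians but not the minimizers. Suppose that some design keeps each cost within a prescribed tolerance $\tau_i$ of its minimum. A splitting that keeps the equilibrium within $\rho_i\tau_i$ exists for all Hessians, in all dimensions, if and only if $\sum_i\rho_i^{-1/2}\le1$. It is obtained by maximizing a volume, and it gives every player a dominant strategy. No other game with pure equilibria, linear or not, has a better guarantee for its worst equilibrium. The guarantee extends, up to an explicit factor, to costs whose Hessians lie between $A_i$ and $\kappa_iA_i$, provided that $\sum_i\arcsin\frac{\kappa_i-1}{\kappa_i+1}<\frac\pi2$. The best-response iteration then converges globally. For two disciplines, the bound $\pi/2$ cannot be increased.

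**KEYWORDS**

multi-disciplinary optimization, Nash game, territory splitting, prioritized optimization, price of anarchy, maximal volume

**AMS CLASSIFICATION**

90C29 91A10 15A45

## 1. Introduction

The design of a complex system is usually shared between several teams, each equipped with its own model and optimizer. A Nash game fits this organization. The design space is divided into territories, each team optimizes its criterion over its territory, and only design variables are exchanged. The outcome, however, depends on the division, and this raises two difficulties.

Firstly, the equilibrium may lie very far from the Pareto front. Secondly, the exchange of best responses may diverge, since the classical convergence theorems assume that the players are weakly coupled [12].

Several ways of choosing the territories have been proposed, in particular:

- the spectral splitting of Désidéri and co-workers [5], in which the secondary player receives the directions of least curvature of a primary cost (see [1] for an adapted splitting in aero-structural design);
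- allocation tables that are updated iteratively [2], notably with the aim of reaching the Pareto front [7];
- the prioritized method of Désidéri [4], in which the spectral splitting generates a continuum of equilibria. Along it, the secondary costs decrease at first order, while primary Pareto optimality is affected at second order only.

The last work is our starting point. It involves two virtual players and its estimates are local. It leaves open the question behind the whole approach: what can a splitting computed from curvature information guarantee to all the disciplines, and which splitting does best?

The restriction on information is essential. For convex costs, any design at which two gradients $g_1,g_2$ are linearly independent is an equilibrium of some splitting: give $g_1^\perp$ to the first player, and a complementary line of $g_2^\perp$ to the second. But such a splitting presupposes the solution.

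In this article, the question is answered exactly, in the worst-case sense, for any number of unconstrained strictly convex quadratic costs. The attainable loss factors $\rho_i$ are those for which $\sum_i\rho_i^{-1/2}\le1$. Neither the dimension nor the conditioning of the Hessians appears. The same splitting is efficient and stable for non-quadratic costs, under a bound on the variation of their Hessians which is sharp for two disciplines.

To our knowledge these results are new, but they rest on ideas from other fields:

- Maximizing a determinant is the classical proof of Auerbach's lemma [13], and the basis of maximal-volume methods in linear algebra [9, 11]. Here it is made to control whole subspaces, with no loss in the dimension.
- When $m$ equals the dimension and each player owns one direction, the orthogonality relations that yield dominant strategies are the "SeDJoCo" equations of signal processing, which are known to be solvable [18]. Efficiency requires further inequalities, which we obtain by letting the dimensions of the territories vary.
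- The efficiency of strategyproof rules has been studied for location on a line [16] and for linear regression [3], where tight guarantees were obtained recently [10]. There each agent judges a single scalar, which corresponds to Hessians of rank one. Our lower bound uses a device familiar in that literature, the displacement of ideal points toward the outcome, together with Maskin's monotonicity [14].
- Estimating a polynomial near its maximum by a Bernstein-type inequality is borrowed from recent proofs of plank theorems [15, 20, 8].

The splitting is constructed in the next section, which ends with the statement of the two main theorems. They are proved in Section 3. Section 4 gives an algorithm for an approximate splitting, and a comparison with the spectral one.

## 2. Territory splitting by maximal volume

### 2.1. Problem setting

Consider $m\ge2$ cost functions $f_i\in C^2(\mathbb R^n)$ and symmetric positive-definite matrices $A_i$ such that

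$$A_i\preceq\nabla^2f_i(x)\preceq\kappa_iA_i\qquad(\forall x).\tag{1}$$

Each discipline has a norm and a dual norm,

$$\|z\|_i^2=z^TA_iz,\qquad\|w\|_{i,*}^2=w^TA_i^{-1}w.$$

The minimizer $a_i$ of $f_i$ is called its *target*, and $e_i(x)=f_i(x)-f_i(a_i)$ its *excess*. By (1),

$$\tfrac12\|x-a_i\|_i^2\le e_i(x)\le\tfrac{\kappa_i}2\|x-a_i\|_i^2.\tag{2}$$

The variation of the Hessians is measured by the angles

$$\varphi_i=\arcsin\frac{\kappa_i-1}{\kappa_i+1},\qquad\Phi=\sum_{i=1}^m\varphi_i.$$

By the *quadratic case* we mean that $\kappa_i=1$ for all $i$. There are no constraints, except that linear equality constraints may have been eliminated beforehand.

A *splitting* is a decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_m$, in which some territories $V_i$ may be $\{0\}$. Two projections onto $V_i$ are used: $Q_i$ is the projection along the other territories, and $P_i$ is the $A_i$-orthogonal projection.

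### 2.2. Frames, volume and projections

A *frame* is a basis $(w_1,\dots,w_n)$ of $\mathbb R^n$, together with a partition of the indices into possibly empty sets $K_1,\dots,K_m$, such that each *block* $(w_k)_{k\in K_i}$ is orthonormal for $\|\cdot\|_{i,*}$. Its *volume* is $|\det(w_1,\dots,w_n)|$.

Let $(v_k)$ be the dual basis, so that $w_k^Tv_l=\delta_{kl}$. The frame defines the splitting

$$V_i=\operatorname{span}\{v_k:k\in K_i\},\qquad Q_i=\sum_{k\in K_i}v_kw_k^T.$$

There are finitely many partitions, and for each of them the families of orthonormal blocks form a compact set. Hence the volume attains a maximum $\Delta>0$ over all frames. The splitting defined by any maximizer is called a *maximal-volume splitting*. It depends on the matrices $A_i$ only.

Two operations on frames are needed.

*Alignment of block $j$ with a vector $z$.* An orthogonal recombination of the vectors of a block changes neither the volume nor the projections. One may therefore arrange that $w_k^Tz=0$ for all $k\in K_j$ but at most one, for which $w_k^Tz>0$. If there is no exceptional index, then $Q_jz=0$. Otherwise, for that index,

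$$Q_jz=(w_k^Tz)\,v_k,\qquad0<w_k^Tz\le\|z\|_j.\tag{3}$$

*Transfer of index $k$ to player $i$.* Replace $w_k$ by $A_iv_k/\|v_k\|_i$, put $k$ in $K_i$, and apply the Gram–Schmidt process to block $i$.

**Proposition 2.1.** *A transfer produces a frame, and multiplies the volume by at least $\|v_k\|_i$.*

*Proof.* Replacing $w_k$ by a vector $w$ multiplies the determinant by $w^Tv_k$, which here equals $\|v_k\|_i$. The vectors of block $i$ then all have norm one. Thus the Gram–Schmidt process divides the determinant by numbers in $(0,1]$. □

**Proposition 2.2.** *If a frame has volume at least $\Delta/\gamma$, then $\|v_k\|_i\le\gamma$ for all $i,k$, and*

$$\|Q_jz\|_i\le\gamma\|z\|_j\qquad(\forall i,j,\ \forall z).\tag{4}$$

*For a frame of maximal volume, moreover, $Q_i=P_i$ and $w_k=A_iv_k$ for $k\in K_i$.*

*Proof.* The first bound follows from Proposition 2.1. It still holds once block $j$ is aligned with $z$, and (3) then gives (4).

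Let $\gamma=1$. By (4) with $j=i$, the projection $Q_i$ has norm at most one for $\|\cdot\|_i$, so it is $A_i$-orthogonal. For $k\in K_i$ one has $1=w_k^Tv_k\le\|w_k\|_{i,*}\|v_k\|_i\le1$. Equality in the Cauchy–Schwarz inequality gives $w_k=A_iv_k$. □

**Remark 1.** For a maximal-volume splitting, $\|v\|_i\le\|v\|_j$ whenever $v\in V_j$. In other words, every direction of a territory is owned by a discipline that is most sensitive to it. The territories are in general not orthogonal in the usual sense, but they are orthogonal for the matrix $\sum_kw_kw_k^T$.

### 2.3. Preliminary estimates

**Proposition 2.3.** *Let a splitting satisfy (4) with $\gamma\ge1$, and let $x^\circ=\sum_jQ_ja_j$. Then $\|(Q_i-P_i)z\|_i\le\sqrt{\gamma^2-1}\,\|z\|_i$ for all $z$, and*

$$\|x^\circ-a_i\|_i\le\gamma\sum_{j=1}^m\|y-a_j\|_j\qquad(\forall i,\ \forall y).\tag{5}$$

*Proof.* Decompose $\mathbb R^n$ into $V_i$ and its $A_i$-orthogonal complement. If both are nonzero, then

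$$Q_i=\begin{pmatrix}I&X\\0&0\end{pmatrix},\qquad I-Q_i=\begin{pmatrix}0&-X\\0&I\end{pmatrix},$$

and both operators have norm $(1+\|X\|^2)^{1/2}$. Hence, in the operator norm associated with $\|\cdot\|_i$, one has $\|Q_i-P_i\|\le\sqrt{\gamma^2-1}$ and $\|I-Q_i\|\le\gamma$. These two bounds are evident if $V_i$ is $\{0\}$ or $\mathbb R^n$. Now (5) follows from (4) and the identity

$$x^\circ-a_i=\sum_{j\ne i}Q_j(a_j-y)+(I-Q_i)(y-a_i).\tag{6}$$

□

**Proposition 2.4.** *For any splitting and any vector $z$, the following are equivalent:*

1. *there is a symmetric matrix $H$ with $A_i\preceq H\preceq\kappa_iA_i$ and $v^THz=0$ for all $v\in V_i$;*
2. *$\|P_iz\|_i\le\sin\varphi_i\,\|z\|_i$.*

*Proof.* Write $H=\frac{1+\kappa_i}2A_i(I-E)$. The first statement says that some $A_i$-self-adjoint operator $E$ of norm at most $\sin\varphi_i$ satisfies $P_iz=P_iEz$. This implies the second.

Conversely, take $E=0$ if $P_iz=0$. Otherwise take an $A_i$-orthogonal reflection that exchanges $z/\|z\|_i$ and $P_iz/\|P_iz\|_i$, multiplied by $\|P_iz\|_i/\|z\|_i$. Then $Ez=P_iz$. □

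### 2.4. The Nash game and statement of the results

Given a splitting, *Player $i$* chooses $x_i\in V_i$ so as to minimize $f_i(x_1+\dots+x_m)$. Let $b_i(x)$ be the minimizer of $f_i$ on $x+V_i$. The equilibrium designs are the fixed points of the best-response map

$$T(x)=\sum_iQ_i\,b_i(x).$$

Splittings will be compared with all other ways of organizing a game. A *game form* consists of arbitrary strategy sets $S_i$ and an arbitrary map $X:S_1\times\dots\times S_m\to\mathbb R^n$, and *Player $i$* minimizes $f_i\circ X$. This includes curvilinear territories and exchanges of messages. Equilibria are understood in pure strategies.

Fix tolerances $\tau_i>0$ and loss factors $\rho_i>0$. The tolerances are *feasible* if some design $y$ satisfies $e_j(y)\le\tau_j$ for all $j$. For instance, $\tau$ may be the vector of excesses at a Pareto-optimal design.

In the quadratic case, a game form is said to *guarantee* $\rho$ if, for every choice of the targets:

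- it has an equilibrium;
- when the tolerances are feasible, every equilibrium design $\bar x$ satisfies $e_i(\bar x)\le\rho_i\tau_i$ for all $i$.

The game form may depend on the $A_i$, $\tau_i$ and $\rho_i$, but not on the targets.

**Theorem 2.5 (Quadratic costs).**

*(i) Suppose that*

$$\sum_{i=1}^m\rho_i^{-1/2}\le1.\tag{7}$$

*Then, for all $n$ and all $A_1,\dots,A_m$, any maximal-volume splitting for the matrices $A_i/(\rho_i\tau_i)$ guarantees $\rho$. The strategy $Q_ia_i$ is dominant for Player $i$, and the equilibrium is unique.*

*(ii) If (7) fails, there are positive-definite matrices $A_1,\dots,A_m$, in dimension $n=m-1$, for which no game form guarantees $\rho$.*

Thus the best common factor is exactly $m^2$. The theorem also gives the exact cost of a priority. If a primary discipline is held to the factor $(1-\varepsilon)^{-2}$, the best common factor for the others is $(m-1)^2/\varepsilon^2$.

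**Theorem 2.6 (Non-quadratic costs).** *Assume (1), with all $\kappa_i>1$.*

*(i) Let $\Phi<\pi/2$, and take a maximal-volume splitting for the $A_i$. Then $T$ is a contraction of ratio $2\Phi/\pi$ in a suitable norm. The unique equilibrium $\bar x$ satisfies*

$$\|\bar x-a_i\|_i\le\frac1{\cos\Phi}\sum_{j=1}^m\|y-a_j\|_j\qquad(\forall i,\ \forall y).\tag{8}$$

*(ii) Let $\Phi<\pi/2$, assume (7), and take a maximal-volume splitting for the $A_i/(\rho_i\tau_i)$. Then $T$ is again such a contraction, and $e_i(\bar x)\le\kappa_i\rho_i\tau_i/\cos^2\Phi$ whenever the tolerances are feasible.*

*(iii) Let $m=2$ and $\Phi>\pi/2$. For every $C$ there are $n,A_1,A_2$ such that, for every splitting, some costs satisfying (1) have an equilibrium with*

$$\max_ie_i(\bar x)>C\,\min_y\max_ie_i(y).$$

With a common value $\kappa$, the condition $\Phi<\pi/2$ reads $\kappa<3+2\sqrt2$ for two disciplines, and $\kappa<3$ for three. It limits only the variation of each Hessian. The matrices $A_i$ may be arbitrarily ill-conditioned and unrelated to one another.

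## 3. Efficiency and convergence rate

### 3.1. Quadratic costs

*Proof of Theorem 2.5 (i).* First take a maximal-volume splitting for the $A_i$. Since $Q_i=P_i$,

$$2e_i(x)=\|x_i-Q_ia_i\|_i^2+\|(I-Q_i)(x-a_i)\|_i^2,$$

and the last term does not depend on $x_i$. Thus $Q_ia_i$ is the unique best response to any strategies of the other players, and $\bar x=x^\circ$. By (5) with $\gamma=1$,

$$\sqrt{e_i(\bar x)}\le\sum_j\sqrt{e_j(y)}\qquad(\forall y).\tag{9}$$

Multiplying a cost by a positive constant does not change the best responses. Apply (9) to the costs $f_i/(\rho_i\tau_i)$, and to a design $y$ that meets the tolerances:

$$\sqrt{\frac{e_i(\bar x)}{\rho_i\tau_i}}\le\sum_j\rho_j^{-1/2}\le1.\qquad\square$$

### 3.2. Optimality among all games

*Proof of Theorem 2.5 (ii).* By rescaling the costs, assume that $\tau_i=1/2$, so that the tolerances read $\|y-a_i\|_i\le1$. Let $\alpha_i=\rho_i^{-1/2}$ and $s=\sum_i\alpha_i>1$, and fix $c\in(1,s)$.

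As design space take $\{z\in\mathbb R^m:\sum_kz[k]=0\}$, where $z[k]$ denotes the $k$th coordinate. With $|\cdot|$ the usual norm, define

$$\|z\|_i^2=\alpha_i^{-2}\big(z[i]^2+\delta^2|z|^2\big),$$

where $\delta>0$ is so small that

$$\frac{c^2}{s^2}+\frac{\delta^2(3m+2)^2c^2}{\alpha_j^2}\le1\qquad(\forall j).\tag{10}$$

Suppose that a game form guarantees $\rho$.

*First set of targets.* Take $a_1=mc\,(1,-1,0,\dots,0)$ and $a_j=0$ for $j\ge2$. Fix an equilibrium, and let $x$ be its design. The $m$ numbers $(x-a_j)[j]$ sum to $-mc$. Their largest absolute value $\beta$, attained at $j=i$ say, therefore satisfies $\beta\ge c$.

One has $|x[j]|\le\beta$ for $j\ge2$, hence $|x[1]|\le(m-1)\beta$ and $|x|\le m\beta$. Consequently $|x-a_i|\le3m\beta$, and the vector $u=(c/\beta)(x-a_i)$ satisfies

$$|u[i]|=c,\qquad|u|\le3mc.$$

*Second set of targets.* Take $a_i'=x-u$, and $a_j'=x$ for $j\ne i$. The same strategies still form an equilibrium. Indeed, the players $j\neq i$ are at their targets. The point $a_i'$ lies on the segment from $x$ to $a_i$, so any design $x'$ that *Player $i$* can reach by deviating satisfies

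$$\|x'-a_i'\|_i\ge\|x'-a_i\|_i-\|a_i-a_i'\|_i\ge\|x-a_i\|_i-\|a_i-a_i'\|_i=\|x-a_i'\|_i.$$

*Feasibility.* Define $d$ by $d[j]=u[i]\alpha_j/s$ for $j\neq i$, and $d[i]=u[i](\alpha_i/s-1)$. Its coordinates sum to zero, and $|d|\le2c$. The design $y=x+d$ satisfies, for every $j$,

$$(y-a_j')[j]=u[i]\,\alpha_j/s,\qquad|y-a_j'|\le(3m+2)c.$$

By (10), the tolerances are feasible for the second set of targets. However, $\|x-a_i'\|_i\ge c/\alpha_i>\sqrt{\rho_i}$, which contradicts the guarantee. □

### 3.3. Variation of the volume under tilting

A non-quadratic cost will be seen to act as if the block of its player had been slightly rotated. We therefore estimate the volume lost in such rotations, using the following result.

**Theorem 3.1 (Duffin and Schaeffer [6]).** *Let $D$ be an entire function with $|D(\zeta)|=O(e^{\Theta|\zeta|})$, which is real and bounded by $1$ in absolute value on the real axis. Then $D'(t)^2+\Theta^2D(t)^2\le\Theta^2$ for all real $t$.*

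Start from a frame of maximal volume. For each $i$, let a vector $z_i$ be given, and put

$$p_i=Q_iz_i,\qquad q_i=z_i-p_i.$$

These two vectors are $A_i$-orthogonal. Let also an angle $\theta_i\ge0$ be given, with $\theta_i=0$ if $p_i=0$ or $q_i=0$.

Align block $i$ with $z_i$. If $p_i=0$, all its vectors annihilate $z_i$. Otherwise there is one exceptional index $k_i$, and $w_{k_i}=A_ip_i/\|p_i\|_i$ by (3) and Proposition 2.2. Whenever $\theta_i>0$, replace this vector by

$$\tilde w_{k_i}=\cos\theta_i\,\frac{A_ip_i}{\|p_i\|_i}-\sin\theta_i\,\frac{A_iq_i}{\|q_i\|_i}.\tag{11}$$

All the other vectors are kept, $\tilde w_k=w_k$. Whenever $p_i\ne0$,

$$\tilde w_{k_i}^Tz_i=\cos\theta_i\,\|p_i\|_i-\sin\theta_i\,\|q_i\|_i.\tag{12}$$

**Proposition 3.2.** *If $\Theta=\sum_i\theta_i<\pi/2$, the tilted family $(\tilde w_k)$ is a frame of volume at least $\Delta\cos\Theta$.*

*Proof.* Replace every $\theta_i$ by $t\theta_i$, with $t$ real. For $k\in K_i$ one has $w_k^Tq_i=0$, which means that $A_iq_i$ is orthogonal to block $i$ for $\|\cdot\|_{i,*}$. Thus the blocks remain orthonormal for all $t$.

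Let $D(t)$ be the determinant of the family, divided by its value at $t=0$. Then $D(0)=1$, and $|D(t)|\le1$ by maximality. Since the determinant is multilinear, $D$ is a finite combination of functions $\cos\nu t$ and $\sin\nu t$ with $|\nu|\le\Theta$.

By Theorem 3.1, the function $t\mapsto\arccos(sD(t))$ is $\Theta$-Lipschitz for each $s\in(0,1)$. Letting $s\to1$ gives $\arccos D(1)\le\Theta$. □

At most one vector per block is rotated. This is the reason why the dimension does not enter.

### 3.4. Efficiency for non-quadratic costs

**Proposition 3.3.** *For a maximal-volume splitting and $\Phi<\pi/2$, every equilibrium satisfies (8).*

*Proof.* Put $z_i=\bar x-a_i$. Then $\nabla f_i(\bar x)=H_iz_i$, where $H_i$ is the mean of the Hessian between $a_i$ and $\bar x$. At an equilibrium this gradient annihilates $V_i$. By Proposition 2.4 and $Q_i=P_i$,

$$\|p_i\|_i\le\tan\varphi_i\,\|q_i\|_i.$$

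Define $\theta_i\in[0,\varphi_i]$ by $\tan\theta_i=\|p_i\|_i/\|q_i\|_i$, with $\theta_i=0$ if $p_i=0$, and tilt the frame. By (12), every vector of the tilted block $i$ annihilates $z_i$. The projections $\tilde Q_i$ of the tilted frame therefore satisfy $\tilde Q_i(\bar x-a_i)=0$, whence

$$\bar x=\sum_i\tilde Q_ia_i.$$

By Propositions 3.2 and 2.2, they also satisfy (4) with $\gamma=1/\cos\Phi$. Now (5) gives (8). □

### 3.5. Convergence of the best responses

Convergence rests on the following inequality, which bounds the coupling between the territories.

**Proposition 3.4.** *For a maximal-volume splitting, and positive angles $\psi_i$ with $\sum_i\psi_i\le\pi/2$,*

$$\sum_i\tan\psi_i\,\|(I-Q_i)z\|_i^2\le\sum_i\cot\psi_i\,\|Q_iz\|_i^2\qquad(\forall z).\tag{13}$$

*Proof.* The right side is a positive-definite form. Suppose that the maximal ratio of the left side to the right side is $\lambda^2$, with $\lambda>1$. Put $t_i=\lambda^{-1}\tan\psi_i$ and $\omega_i=\arctan t_i$, so that $\sum_i\omega_i<\pi/2$. The form

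$$\sum_i\big(t_i\|(I-Q_i)z\|_i^2-t_i^{-1}\|Q_iz\|_i^2\big)$$

is nonpositive and vanishes at some $z\ne0$. Hence its gradient vanishes there. With $p_i=Q_iz$ and $q_i=z-p_i$, this reads

$$\sum_ig_i=0,\qquad g_i=A_i(t_iq_i-t_i^{-1}p_i).\tag{14}$$

Let $\mathcal I=\{i:\|p_i\|_i\le t_i\|q_i\|_i\}$, and let $\mathcal J$ be its complement. Then $q_i\ne0$ on $\mathcal I$ and $p_j\neq0$ on $\mathcal J$. Define

$$\tan\theta_i=\frac{\|p_i\|_i}{\|q_i\|_i}\quad(i\in\mathcal I),\qquad\tan\theta_j=\frac{t_j^2\|q_j\|_j}{\|p_j\|_j}\quad(j\in\mathcal J).$$

For every index, $0\le\theta_i\le\omega_i$, so that

$$h_i:=t_i\cos^2\theta_i-t_i^{-1}\sin^2\theta_i\ge0.$$

Tilt the frame by these angles, with $z_i=z$ for all $i$. By Propositions 3.2 and 2.2, the new dual basis satisfies $\|\tilde v_k\|_i\le\gamma=1/\cos\Theta$ for all $i,k$.

*Players in $\mathcal I$.* By (12), the tilted block $i$ annihilates $z$. Furthermore,

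$$g_i-h_iA_iz=(t_i+t_i^{-1})\,A_i\big(\sin^2\theta_i\,q_i-\cos^2\theta_i\,p_i\big).$$

This vector is zero if $p_i=0$. Otherwise it is a multiple of $\tilde w_{k_i}$, by (11), since $\|p_i\|_i=\sin\theta_i\|z\|_i$ and $\|q_i\|_i=\cos\theta_i\|z\|_i$.

*Players in $\mathcal J$.* Let $G_j=\|g_j\|_{j,*}>0$. Then $\|p_j\|_j=G_jt_j\cos\theta_j$ and $\|q_j\|_j=G_jt_j^{-1}\sin\theta_j$. Thus (11) and (12) give

$$g_j=-G_j\tilde w_{k_j},\qquad\tilde w_{k_j}^Tz=G_jh_j.$$

Expanding $z$ in the new dual basis yields

$$z=\sum_{j\in\mathcal J}G_jh_j\,\tilde v_{k_j}.$$

In particular, $\mathcal J$ is not empty. With $G=\max_{\mathcal J}G_j$, one obtains $\|z\|_i\le\gamma G\sum_{\mathcal J}h_j$ for every $i$.

Now choose $l\in\mathcal J$ with $G_l=G$, and multiply (14) by $\tilde v_{k_l}$:

$$G=\sum_{i\in\mathcal I}h_i\,z^TA_i\tilde v_{k_l}\le\gamma^2G\Big(\sum_{\mathcal I}h_i\Big)\Big(\sum_{\mathcal J}h_j\Big).$$

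The product of the two sums is thus at least $\cos^2\Theta$. This contradicts the trigonometric inequality of Appendix A. □

*Proof of Theorem 2.6 (i) and (ii).* Let $d=x-x'$, $d^+=T(x)-T(x')$ and $z_i=b_i(x)-b_i(x')$. Then

$$Q_iz_i=Q_id^+,\qquad(I-Q_i)z_i=(I-Q_i)d.\tag{15}$$

The gradients of $f_i$ at $b_i(x)$ and at $b_i(x')$ both annihilate $V_i$. Their difference is $H_iz_i$ for a mean Hessian $H_i$. By Proposition 2.4,

$$\|P_iz_i\|_i\le\sin\varphi_i\,\|z_i\|_i.\tag{16}$$

Since $P_i=Q_i$, it follows that $\|Q_id^+\|_i\le\tan\varphi_i\,\|(I-Q_i)d\|_i$.

Let $\sigma=2\Phi/\pi$ and $\psi_i=\varphi_i/\sigma$. These angles are positive and sum to $\pi/2$. By convexity, $\tan\varphi_i\le\sigma\tan\psi_i$. Define a norm by $N(d)^2=\sum_i\cot\psi_i\|Q_id\|_i^2$. Then (13) gives

$$N(d^+)^2\le\sigma^2\sum_i\tan\psi_i\,\|(I-Q_i)d\|_i^2\le\sigma^2N(d)^2.$$

Thus $T$ is a contraction and has a unique fixed point. Together with Proposition 3.3, this proves (i).

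By (2) and (8),

$$\sqrt{e_i(\bar x)}\le\frac{\sqrt{\kappa_i}}{\cos\Phi}\sum_j\sqrt{e_j(y)}.$$

Dividing $f_i$ and $A_i$ by $\rho_i\tau_i$ preserves (1), and (ii) follows as in Section 3.1. □

### 3.6. Sharpness of the angle condition

We use Yuan's lemma [19]: if the maximum of two real quadratic forms is everywhere nonnegative, then some convex combination of them is positive semi-definite.

*Proof of Theorem 2.6 (iii).* Since $\varphi_1+\varphi_2>\pi/2$, one can choose $\mu$ with

$$1<\mu<\tan^2\varphi_1\tan^2\varphi_2.$$

Take a positive integer $M$ with $\mu^M>C$, and let

$$n=2M+1,\qquad A_1=I,\qquad A_2=\operatorname{diag}(\mu^{-M},\mu^{-M+1},\dots,\mu^M).$$

Consider any splitting, and put $n_i=\dim V_i$.

Suppose first that $n_2=0$. Take quadratic costs with Hessians $A_i$, and let $a_2-a_1$ be the last coordinate vector. Then $\bar x=a_1$, and comparison with $y=a_2$ gives the ratio $\mu^M$. The case $n_1=0$ is symmetric, with the first coordinate vector.

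Suppose now that $n_1,n_2\ge1$. We claim that both forms

$$F_i(z)=\|P_iz\|_i^2-\sin^2\varphi_i\,\|z\|_i^2$$

are negative at some $z$. If not, $\lambda_1F_1+\lambda_2F_2\ge0$ for some convex combination. Both $\lambda_i$ are positive, because $F_i$ is negative definite on $\ker P_i\neq\{0\}$. Using $F_i(z)\le\cos^2\varphi_i\|z\|_i^2$, one finds

$$\frac{\|z\|_2^2}{\|z\|_1^2}\ge\frac{\lambda_1\sin^2\varphi_1}{\lambda_2\cos^2\varphi_2}\ \text{ on }\ker P_1,\qquad\frac{\|z\|_2^2}{\|z\|_1^2}\le\frac{\lambda_1\cos^2\varphi_1}{\lambda_2\sin^2\varphi_2}\ \text{ on }\ker P_2.$$

These kernels have dimensions $n_2$ and $n_1$. By the Courant–Fischer theorem, the eigenvalues of $A_2$ of ranks $n_1+1$ and $n_1$, in increasing order, have a ratio of at least $\tan^2\varphi_1\tan^2\varphi_2$. But this ratio is $\mu$, which proves the claim.

For such a $z$, let $H_1,H_2$ be given by Proposition 2.4, and take $f_i(x)=\frac12x^TH_ix$. Then $z$ is an equilibrium with positive excesses, whereas both excesses vanish at $y=0$. □

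### 3.7. The sum of the costs

The same splitting also controls the total excess. Weighted sums are covered by rescaling the costs.

**Corollary 3.5.** *In the quadratic case, a maximal-volume splitting satisfies*

$$\sum_ie_i(\bar x)\le\frac1{\sin^2(\pi/2m)}\,\min_y\sum_ie_i(y).\tag{17}$$

*If the targets are random and mutually uncorrelated, with a common mean and covariance matrices $A_i^{-1}$, then for every $m$*

$$\mathbb E\sum_ie_i(\bar x)\le2\,\mathbb E\min_y\sum_ie_i(y).$$

*Proof.* Let $d=\bar x-y$ and $s_i=y-a_i$. Then $Q_id=-Q_is_i$ and $\bar x-a_i=(I-Q_i)(d+s_i)$. By (13) with all $\psi_i=\pi/2m$,

$$\Big(\sum_i\|\bar x-a_i\|_i^2\Big)^{1/2}\le\cot\frac\pi{2m}\Big(\sum_i\|Q_is_i\|_i^2\Big)^{1/2}+\Big(\sum_i\|(I-Q_i)s_i\|_i^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives (17).

For random targets, use (6) with $y$ equal to the common mean, and let $n_j=\dim V_j$. The matrix $A_i^{1/2}Q_jA_j^{-1/2}$ has rank $n_j$ and norm at most one. Hence

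$$\mathbb E\|\bar x-a_i\|_i^2\le\sum_{j\ne i}n_j+(n-n_i)=2(n-n_i),$$

and these bounds sum to $2(m-1)n$. On the other hand, $\min_y\sum_i\|y-a_i\|_i^2$ is the squared distance from a centered random vector of $\mathbb R^{mn}$, with identity covariance, to a fixed subspace of dimension $n$. Its mean is $(m-1)n$. □

**Remark 2.** The construction of Section 3.2, with all $\alpha_i=1$ and $\delta\to0$, shows that no game form can replace the constant in (17) by a number smaller than $m$. Thus (17) is optimal for $m=2$. We do not claim that it is optimal for $m\ge3$.

## 4. Implementation and illustration

### 4.1. Computing a splitting

The preceding results use a global maximum of the volume, for which we offer no efficient algorithm. However, the classical exchange strategy [11] adapts to frames. It yields nearly the same factors for quadratic costs, and it covers non-quadratic costs under a stronger condition on the angles.

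Fix $\gamma>1$ and let $A=\sum_iA_i$.

- *Initialization.* For $k=1,\dots,n$, choose $u_k$ with $u_k^TAu_k=1$ and $w_l^Tu_k=0$ for $l<k$. Choose $i$ with $\|u_k\|_i^2\ge1/m$, and put $w_k=A_iu_k/\|u_k\|_i$ in block $i$. At the end, orthonormalize each block.
- *Iteration.* Test (4) by computing the largest singular values of the matrices $A_i^{1/2}Q_jA_j^{-1/2}$, and stop if it holds. If it fails for $(i,j,z)$, align block $j$ with $z$ and transfer the exceptional index to *Player $i$*.

**Proposition 4.1.** *The algorithm stops after at most $n\ln m/(2\ln\gamma)$ transfers. Assume (1), and let*

$$\eta_i=\sin\varphi_i+\sqrt{\gamma^2-1},\qquad\sigma=\gamma\sum_i\eta_i.$$

*If $\sigma<1$, then for the computed splitting $T$ is a contraction of ratio $\sigma$ in a suitable norm. Its fixed point satisfies (8) with $1/\cos\Phi$ replaced by $\gamma/(1-\sigma)$.*

*Proof.* In the initialization, the distance from $w_k$ to the span of its predecessors, in the norm defined by $A^{-1}$, is at least $w_k^Tu_k\ge m^{-1/2}$. Orthonormalization does not decrease the volume, so the initial volume is at least $m^{-n/2}\sqrt{\det A}$.

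By Bessel's inequality, every frame satisfies $\sum_kw_kw_k^T\preceq A$, so its volume is at most $\sqrt{\det A}$. By (3), each transferred index has $\|v_k\|_i>\gamma$. The bound on the number of transfers follows from Proposition 2.1.

On exit (4) holds. By Proposition 2.3,

$$\|P_iz\|_i\le\sin\varphi_i\,\|z\|_i\quad\Longrightarrow\quad\|Q_iz\|_i\le\eta_i\|z\|_i.\tag{18}$$

Relations (15) and (16) hold for any splitting. Also, $\|Q_jd\|_i\le\gamma\|Q_jd\|_j$, by (4) applied to $Q_jd$. Therefore

$$(1-\eta_i)\|Q_id^+\|_i\le\eta_i\gamma\sum_{j\ne i}\|Q_jd\|_j.$$

Since $(\sigma-\gamma\eta_i)/(1-\eta_i)\le\sigma$, the map $T$ has ratio $\sigma$ in the norm $\max_j\|Q_jd\|_j/\eta_j$.

Lastly, let $r_j=\bar x-a_j$ and $R=\max_j\|r_j\|_j$. As in Proposition 3.3, each $r_j$ satisfies the premise of (18). The identity $r_i=\sum_jQ_jr_j+(x^\circ-a_i)$ and (5) then give

$$R\le\sigma R+\gamma\sum_j\|y-a_j\|_j.\qquad\square$$

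In the quadratic case, choose $\sqrt{\gamma^2-1}$ of order $\varepsilon/m$. The factors $(1+\varepsilon)\rho_i$ are then reached after $O(nm^2\varepsilon^{-2}\ln m)$ transfers, in exact arithmetic. This count does not depend on the conditioning.

### 4.2. Application to two disciplines

For $m=2$, Proposition 2.2 shows that the two territories are orthogonal for both $A_1$ and $A_2$. They are therefore spanned by generalized eigenvectors, $A_2v=\lambda A_1v$. By Remark 1, those with $\lambda<1$ belong to *Player 1*, and those with $\lambda>1$ to *Player 2*. For quadratic costs, (9) shows that the ratio

$$L=\frac{\max_ie_i(\bar x)}{\min_y\max_ie_i(y)}$$

never exceeds $4$.

The eigenvectors of the primary Hessian alone cannot give a bound that is independent of the dimension. Let $n\ge2$, and let $A_1$ be diagonal with distinct entries in $[1,2]$, so that its eigenvectors are the coordinate vectors $c_k$. Let

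$$A_2=n(I-uu^T)+\tfrac1n\,uu^T,\qquad u=n^{-1/2}(1,\dots,1)^T,\qquad a_2=0.$$

Give any set $S$ of coordinates to *Player 1*, and the others to *Player 2*. The equilibrium agrees with $a_1$ on $S$, and three cases arise.

- If $S$ is empty, take $a_1=u$. Then $\bar x=0$, and comparison with $y=u$ gives $L\ge n$.
- If $S$ contains two indices $k,l$, take $a_1=(c_k-c_l)/\sqrt2$. Then $e_2(\bar x)\ge n/2$, and comparison with $y=0$ gives $L\ge n/2$.
- If $S=\{k\}$, take $a_1=c_k$. Then $\bar x$ is proportional to $A_2^{-1}c_k$, and its coordinates other than the $k$th equal $(n^2-1)/(n^2+n-1)\ge1/2$. Comparison with $y=0$ gives $L\ge(n-1)/8$.

Every allocation of these eigenvectors thus has a worst-case loss that grows at least linearly with the number of design variables.

**Remark 3.** This comparison concerns games in which each player minimizes its own cost. It does not bear on the local results of [4], where the second player minimizes a blend of the primary and secondary costs.

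## 5. Conclusion and perspective

For unconstrained, strictly convex quadratic costs, the worst-case price of a game organized from the Hessians has been determined: the factors $\rho_i$ can be guaranteed exactly when $\sum_i\rho_i^{-1/2}\le1$. A linear splitting of maximal volume attains this limit with dominant strategies, so that in this sense nothing is gained by more elaborate games. The same splitting remains efficient, and the best responses converge globally, as long as the angles that measure the variation of the Hessians sum to less than $\pi/2$. None of these constants depends on the number of design variables, which matters when that number results from a discretization.

Several questions remain. Nonlinear constraints have not been treated, and no numerical experiment is reported. The angle condition has been shown to be sharp for two disciplines only. Finally, the best factor for the sum of the costs lies between $m$ and $1/\sin^2(\pi/2m)$. In the limiting case of rank-one Hessians, the value $m$ corresponds to the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [9], which to our knowledge is still open in general (see [17]).

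## References

[1] B. Abou El Majd, J.-A. Désidéri, and A. Habbal, *Optimisation aéro-structurale de la voilure d'un avion d'affaires par un jeu de Nash et un partage adapté des variables*, Mécanique & Industries 11 (2010), pp. 209–214.

[2] R. Aboulaich, A. Habbal, and N. Moussaid, *Optimisation multicritère : une approche par partage des variables*, ARIMA 13 (2010).

[3] Y. Chen, C. Podimata, A.D. Procaccia, and N. Shah, *Strategyproof linear regression in high dimensions*, arXiv:1805.10693, 2018.

[4] J.-A. Désidéri, *Adaptation by Nash games in gradient-based multi-objective/multi-disciplinary optimization*, 2021.

[5] J.-A. Désidéri, R. Duvigneau, and A. Habbal, *Multi-objective design optimization using Nash games*, in *Computational Intelligence in Aerospace Sciences*, Progress in Astronautics and Aeronautics Vol. 244, AIAA, 2014.

[6] R.J. Duffin and A.C. Schaeffer, *Some inequalities concerning functions of exponential type*, Bulletin of the American Mathematical Society 43 (1937), pp. 554–556.

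[7] S. Elmoumen, N. Moussaid, and R. Aboulaich, *Image retrieval using Nash equilibrium and Kalai–Smorodinsky solution*, Mathematical Modeling and Computing 8 (2021), pp. 646–657.

[8] A. Glazyrin, R. Karasev, and A. Polyanskii, *Covering by planks and avoiding zeros of polynomials*, arXiv:2112.05382, 2021.

[9] S.A. Goreinov, E.E. Tyrtyshnikov, and N.L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra and its Applications 261 (1997), pp. 1–21.

[10] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, and Y. Chen, *Tight efficiency guarantees for strategyproof linear regression*, arXiv:2609.33976, 2026.

[11] D.E. Knuth, *Semi-optimal bases for linear dependencies*, Linear and Multilinear Algebra 17 (1985), pp. 1–4.

[12] S. Li and T. Başar, *Distributed algorithms for the computation of noncooperative equilibria*, Automatica 23 (1987), pp. 523–533.

[13] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, 1977.

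[14] E. Maskin, *Nash equilibrium and welfare optimality*, Review of Economic Studies 66 (1999), pp. 23–38.

[15] O. Ortega-Moreno, *An optimal plank theorem*, Proceedings of the American Mathematical Society 149 (2021), pp. 1225–1237.

[16] A.D. Procaccia and M. Tennenholtz, *Approximate mechanism design without money*, ACM Transactions on Economics and Computation 1 (2013).

[17] B. Sun, *Selecting 2×2 submatrices with optimally bounded inverses*, arXiv:2611.34506, 2026.

[18] A. Yeredor, B. Song, F. Roemer, and M. Haardt, *A "sequentially drilled" joint congruence (SeDJoCo) transformation with applications in blind source separation and multiuser MIMO systems*, IEEE Transactions on Signal Processing 60 (2012).

[19] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Mathematical Programming 47 (1990), pp. 53–63.

[20] Y. Zhao, *Exploring a planet, revisited*, American Mathematical Monthly 129 (2022), pp. 678–680.

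## Appendix A. A trigonometric inequality

For $0<\omega<\pi/2$, let

$$h(\omega,\theta)=\tan\omega\cos^2\theta-\cot\omega\sin^2\theta=\frac{\cos2\theta}{\sin2\omega}-\cot2\omega.$$

The first expression shows that $h$ is strictly increasing in $\omega$, and nonnegative for $0\le\theta\le\omega$.

**Lemma A.1.** *Let $\omega_i>0$ with $\sum_i\omega_i<\pi/2$, let $0\le\theta_i\le\omega_i$, and put $\Theta=\sum_i\theta_i$. For any partition $(\mathcal I,\mathcal J)$ of the indices,*

$$\Big(\sum_{i\in\mathcal I}h(\omega_i,\theta_i)\Big)\Big(\sum_{j\in\mathcal J}h(\omega_j,\theta_j)\Big)<\cos^2\Theta.$$

*Proof.* We first show that $h$ is superadditive. Let $\omega+\omega'<\pi/2$, and put $s=\sin2\omega$, $s'=\sin2\omega'$ and $s''=\sin(2\omega+2\omega')$. The formula for the sum of the cotangents of the angles of a triangle gives

$$\cot2\omega+\cot2\omega'-\cot(2\omega+2\omega')=\frac{s^2+s'^2+s''^2}{2ss's''}.$$

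With the second expression of $h$, it follows that

$$h(\omega+\omega',\theta+\theta')-h(\omega,\theta)-h(\omega',\theta')=\frac{\big|s'e^{-2\mathrm i\theta}+se^{2\mathrm i\theta'}-s''\big|^2}{2ss's''}\ge0.$$

The lemma is evident if one of the two sums vanishes, so assume that both are positive. Let

$$\omega=\sum_{\mathcal I}\omega_i,\qquad t=\tan\omega,\qquad a=\sum_{\mathcal I}\theta_i,\qquad b=\sum_{\mathcal J}\theta_j.$$

By superadditivity, the first sum is at most $h(\omega,a)$. By superadditivity and strict monotonicity, the second is less than $h(\pi/2-\omega,b)$. The product of these two bounds is

$$(t\cos^2a-t^{-1}\sin^2a)(t^{-1}\cos^2b-t\sin^2b)=\cos^2(a+b)-(t\cos a\sin b-t^{-1}\sin a\cos b)^2,$$

which is at most $\cos^2\Theta$. □
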